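# DIVIDE-AND-CONQUER DIFFUSION SAMPLING IN SUBLINEARLY MANY STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DC-DPM splits the data into clusters and learns a reverse kernel for each. Its convergence theorem gives a Kullback-Leibler (KL) rate slower than $T^{-1/2}$ in $T$ steps and shows no benefit from the split. Without a split, any sampler that amplifies the denoiser error by only logarithmic factors is known to need $\tilde\Omega(d)$ network calls in dimension $d$. We show that a suitable split removes this barrier. Consider any bounded distribution of intrinsic dimension $d_\star$, which is at most $\log N$ for $N$ data points. For every $b$ up to about $d_\star^{1/3}$, there is a partition whose label has $\tilde O(b)$ bits and for which fixed-class DC-DPM, on a cluster-dependent grid, has KL discretization error $\tilde O(d_\star^2/(bT^2))$. With a rejection correction, $\tilde O(d_\star/b)$ calls give high accuracy. Thus $\tilde O(d_\star^{5/6}/\varepsilon)$ Gaussian steps, or $\tilde O(d_\star^{2/3})$ corrected calls, reach KL error $\varepsilon^2$, with at most logarithmic amplification of the denoiser error.

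## 1 INTRODUCTION

Diffusion models are a standard tool for generating images, audio and video (Ho et al., 2020; Song et al., 2021). They produce a sample by calling a learned denoiser many times. A convergence theory should say how many calls are needed and how much the denoiser's error affects the output.

Chen et al. (2023) proved polynomial guarantees under weak assumptions, and Benton et al. (2024) obtained a step count nearly linear in $d$. For Gaussian reverse kernels, the best general rates are $\tilde O(d^2/T^2)$ in KL (Jain & Zhang, 2025; Jiao et al., 2025) and $\tilde O(k/T)$ in total variation for intrinsic dimension $k$ (Li & Yan, 2025; Liang et al., 2025). Chen et al. (2026a) reached high accuracy with $\tilde O(d_\star)$ calls. Chen et al. (2026b) and Wang & Zhang (2026) then settled the case of a single denoiser. A budget of $Q\in[\sqrt d,d]$ calls is enough, but it necessarily multiplies the squared denoiser error by about $d/Q$.

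DC-DPM (Anonymous, n.d.) uses one denoiser per cluster and reports better samples at small step counts. Its Proposition 4 and Corollary 3 do not explain this gain, since the bound for divided data is no better than the bound for undivided data. Entropy bounds do not explain a large gain either, because $L$ clusters remove at most $\log L$ from the entropy $\log N$.

In this paper, we prove that division can give a multiplicative saving. We group points whose denoising loss curves agree. Within such a cluster, the posterior covariance can be large only at noise levels that are known in advance, so the sampler can take long steps elsewhere. Up to logarithmic factors, the number of calls falls from $\log N$ to $\log N/\log L$, until it reaches $(\log N)^{2/3}$. To our knowledge, this is the first proof that conditioning on clusters beats the optimal single-denoiser trade-off for general data.

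The Appendix contains all proofs.

## 2 BACKGROUND: DIFFUSION MODELS AND THEIR CONVERGENCE

### 2.1 TRANSITION KERNELS

The forward process is $x_t=\alpha_tX+\sigma_tZ$, with $X\sim p_{data}$ and $Z\sim\mathcal N(0,I)$. We index it by the signal-to-noise ratio $\gamma=\alpha_t^2/\sigma_t^2$ and put $Y_\gamma=\alpha_tx_t/\sigma_t^2$. Then

$$Y_\gamma=\gamma X+B_\gamma$$

for a Brownian motion $B$ independent of $X$. Let $p_\gamma$ be the law of $Y_\gamma$. The target is $p_\Gamma$, where $\Gamma$ corresponds to the stopping time $t_{min}$. The rescaling does not change KL divergences.

Partition the data into clusters $l=1,\dots,L$ with probabilities $\beta_l>0$. Let $p^l_\gamma$ be the law of $Y_\gamma$ in cluster $l$, and define

$$m^l_\gamma(y)=\mathbb E[X\mid Y_\gamma=y,\,l],\qquad \Sigma^l_\gamma(y)=\mathrm{Cov}(X\mid Y_\gamma=y,\,l).$$

With a network $\hat m^l_\gamma\approx m^l_\gamma$, the Gaussian kernel of DC-DPM becomes

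$$y\mapsto y+\Delta\,\hat m^l_\gamma(y)+\sqrt\Delta\,\xi,\qquad \xi\sim\mathcal N(0,I), \tag{1}$$

for a step from $\gamma$ to $\gamma+\Delta$. The *fixed-class* sampler draws $l$ once. The *label-diffusion* sampler redraws it at each step. We study the former.

### 2.2 KNOWN CONVERGENCE BOUNDS

For a time grid of mesh $|\mathcal D|$ and any $c<1/2$, the DC-DPM paper bounds the KL error by

$$C_1|\mathcal D|^{c}+C_2\varepsilon_{yl}+C_3T\varepsilon_{al}. \tag{2}$$

Here $\varepsilon_{yl}$ and $\varepsilon_{al}$ are the $L^2$ errors of the denoisers and the label network. The last term is absent for one cluster, and the fixed-class sampler is treated by applying that case to each cluster.

For a single denoiser, put $\epsilon_{sc}^2=\sup_{\gamma\le\Gamma}\gamma\,\mathbb E_{p_\gamma}|\hat m_\gamma-m_\gamma|^2$, and let $\mathsf H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. We will compare with the following result.

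**Lower bound** (Chen et al., 2026b, Theorem 1.2(i)). *Let $\Gamma\ge1$, $0<\eta\le1$ and $0<\epsilon\le\sqrt\eta/10$. Suppose a sampler achieves $\mathsf H(p_\Gamma,\hat p)\le\epsilon/\sqrt\eta$ for all data with $\mathbb E|X|^2\le d$ and all denoisers with $\epsilon_{sc}\le\epsilon$. Then its worst-case expected number of calls is $\Omega(\eta d)$.*

## 3 METHOD

We first construct the partition and bound the posterior covariance inside its clusters. We then analyze the Gaussian kernels, and finally their corrected version. Throughout, $C$, $c$ and $\lesssim$ involve only universal constants.

**Assumption 1** *The data satisfy $|X|\le M$, and $S:=\Gamma M^2\ge1$. The number $d_\star\ge1$ satisfies*

$$d_\star\ge\min\Big\{d,\ \inf_{\varrho>0}\big[\log N(\varrho)+\Gamma\varrho^2\big]\Big\},$$

*where $N(\varrho)$ is the least number of balls of radius $\varrho$ that cover the support.*

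This is the intrinsic dimension of Chen et al. (2026a). For $N\ge3$ points with arbitrary weights, one can take $d_\star=\min\{d,\log N\}$.

Fix a tolerance $\delta\in(0,1/2]$ and a *resolution* $b$, where

$$\Lambda=\log(3d_\star S/\delta),\qquad D=d_\star+\Lambda^2,\qquad 1\le b\le(D/\Lambda^2)^{1/3}. \tag{3}$$

Set $q=20\Lambda$, $J=\lceil b\Lambda\rceil$ and $\gamma_j=\Gamma e^{(j-J)/b}$. We call $[\gamma_j,\gamma_{j+1}]$ *window* $j$. Note that $J\le2b\Lambda$ and $\gamma_0M^2\le\delta/3$. Tildes hide powers of $\Lambda$.

**Assumption 2** *The denoisers are measurable, the label is drawn from a distribution $\hat\beta$, and the errors*

$$\mathcal E_y^2=\sum_l\beta_l\int_{\gamma_0}^\Gamma\mathbb E_{p^l_\gamma}|\hat m^l_\gamma-m^l_\gamma|^2\,d\gamma,\qquad \mathcal E_a=KL(\beta\|\hat\beta)$$

*are finite.*

The first error is the excess risk of conditional denoiser training, averaged over clusters and integrated over levels. Each denoiser is tested only on its own cluster. The second error is zero when the cluster frequencies are known.

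### 3.1 DIVIDING THE DATA BY INFORMATION PROFILE

Define the *information profile* of a point $x$ by

$$I_x(\gamma)=KL\big(\mathcal N(\gamma x,\gamma I)\,\|\,p_\gamma\big).$$

Its derivative is half the squared error that the exact unconditional denoiser makes on $x$ (Kong et al., 2023). Its increments therefore describe the loss curve of $x$.

For $b>1$, call a partition *admissible* if $\log L\le3b\Lambda^2$ and, for each $0\le j<J$, the increment $I_x(\gamma_{j+1})-I_x(\gamma_j)$ varies by at most $b$ within each cluster. For $b=1$, call every finite partition admissible.

**Proposition 1** *There is an admissible partition with $\log L\le2b\Lambda^2$. Every partition with at most $e^{b\Lambda^2}$ clusters has an admissible refinement.*

Semantic labels can thus be kept and refined. For a cluster $l$, define

$$K_j^l=\sup_{\gamma\in[\gamma_j,\gamma_{j+1}]}\gamma\,\big(\mathbb E_{p^l_\gamma}\|\Sigma^l_\gamma\|_F^q\big)^{1/q}.$$

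This high moment controls the covariance up to events of probability $e^{-q}$. Call a cluster *light* if $\beta_l<\delta/(SL)$. Light clusters have total mass at most $\delta/S$.

**Proposition 2** *In an admissible partition, every cluster that is not light satisfies*

$$\sum_{j=0}^{J+1}K^l_j\le C\Lambda D.$$

Without division one has only $K_j\lesssim D$, and the sum is bounded by $Cb\Lambda D$. Proposition 2 saves the factor $b$.

The proof is a self-bounding argument. If the information gained in a window is concentrated, then so is the distance between two posterior samples (Lemma 2). This bounds the covariance and the movement of the denoiser (Lemma 3). That movement controls the gradient of the information gain, which is therefore concentrated (Lemma 4).

### 3.2 CONVERGENCE WITH GAUSSIAN KERNELS

Each cluster is assigned integers $n^l_j\ge1$, its *cell counts*.

**Algorithm 1** Fixed-class sampling on a cluster-dependent grid

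1. Draw $l\sim\hat\beta$.
2. Cut each window $0\le j<J$ into $n_j^l$ cells of equal length in $\log\gamma$.
3. Draw one level from each cell, uniformly in $\log\gamma$. Call these $g_1<\dots<g_n$, and set $g_{n+1}=\Gamma$.
4. Draw $y\sim\mathcal N(0,g_1I)$.
5. For $k=1,\dots,n$, apply (1) from $g_k$ to $g_{k+1}$. Return $y$.

**Proposition 3** *For every admissible partition and every $T\ge2J$, there are cell counts, independent of the networks, for which Algorithm 1 makes at most $T$ calls and its output law $\hat p$ satisfies*

$$KL(p_\Gamma\|\hat p)\le C\Big(\frac{\Lambda^3D^2}{b\,T^2}+\delta+\mathcal E_y^2\Big)+\mathcal E_a.$$

Compared with (2), the rate is $T^{-2}$, the denoiser error is squared, and the constants are explicit in the data parameters. Most importantly, the bound improves as the partition is refined. At the largest resolution, $\tilde O(d_\star^{5/6}/\varepsilon)$ steps make the first term at most $\varepsilon^2$.

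### 3.3 CORRECTING THE CLUSTER-SPECIFIC KERNELS

To save the full factor $b$ in the number of calls, we correct each Gaussian step by the first-order rejection sampling of Chen et al. (2026a). Let $\mathrm{clip}$ denote projection onto $[-1,1]$.

**Algorithm 2** Corrected step from state $y$ at level $g$ to level $g'=g+\Delta$

1. Write $y(z)=y+\Delta\hat m^l_g(y)+\sqrt\Delta z$ and $h(z)=\sqrt\Delta\,\big(\hat m^l_{g'}(y(z))-\hat m^l_g(y)\big)$.
2. Draw $z\sim\mathcal N(0,I)$ and $k\sim\mathrm{Poisson}(2)$.
3. For $i=1,\dots,k$, draw fresh $\xi\sim\mathcal N(0,I)$ and $\omega\sim\mathrm U[0,\pi/2]$, and set
$$W_i=\mathrm{clip}\Big(\frac\pi2\big\langle h(z\sin\omega+\xi\cos\omega),\ z\cos\omega-\xi\sin\omega\big\rangle\Big).$$
4. With probability $\prod_i(1+W_i)/2$, return $y(z)$. Otherwise go to line 2.

The *corrected sampler* changes Algorithm 1 in two ways on clusters that are not light. Before drawing the levels, it bisects the current last cell, $\lceil2\Lambda\rceil$ times in succession. It then uses Algorithm 2 for every step except the final one.

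**Proposition 4** *For every admissible partition there are cell counts, independent of the networks, for which the corrected sampler makes at most $C\Lambda^2D/b$ calls in expectation and*

$$KL(p_\Gamma\|\hat p)\le C\big(\delta+\Lambda\,\mathcal E_y^2\big)+\mathcal E_a.$$

*At the largest resolution, the partition of Proposition 1 has $\log L\le 2\Lambda^{4/3}D^{1/3}$, and the expected number of calls is at most $C\Lambda^{8/3}D^{2/3}$.*

## 4 COMPARISON WITH UNDIVIDED SAMPLERS

Table 1: **Cost of error $\varepsilon^2$ for general data**, in KL or squared Hellinger distance. Logarithmic factors are omitted.

| Sampler | Calls | Factor on squared denoiser error |
|---|---|---|
| Gaussian steps (Jain & Zhang, 2025; Jiao et al., 2025) | $d/\varepsilon$ | $1$ |
| Chen et al. (2026a) | $d_\star$ | $1$ |
| Chen et al. (2026b), optimal for one denoiser | $Q\in[\sqrt{d_\star},d_\star]$ | $d_\star/Q$ |
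| **Divided, Gaussian steps** | $d_\star^{5/6}/\varepsilon$ | $1$ |
| **Divided, corrected steps** | $d_\star^{2/3}$ | $1$ |

The next statement makes the comparison with the same data class, error level and output accuracy on both sides.

**Corollary 1** *There is a constant $C_0$ such that the following holds for all large $d$, $1\le\Gamma\le d$ and $d^{-1}\le\epsilon\le(\log d)^{-2}$.*

*(a) Every distribution with $\mathbb E|X|^2\le d$ has a partition into $\exp(\tilde O(d^{1/3}))$ clusters with this property. Given the cluster probabilities, suitable cell counts, and any denoisers with*

$$\sup_{\gamma\le\Gamma}\gamma\sum_l\beta_l\,\mathbb E_{p^l_\gamma}|\hat m_\gamma^l-m_\gamma^l|^2\le\epsilon^2,$$

*one reaches $\mathsf H(p_\Gamma,\hat p)\le C_0\epsilon\log d$ with $O(d^{2/3}\log^{8/3}d)$ expected calls, or with $\tilde O(d^{5/6}/\epsilon)$ Gaussian steps.*

*(b) A sampler that reaches this accuracy for all such distributions from a single denoiser with $\epsilon_{sc}\le\epsilon$ needs $\Omega(d/\log^2d)$ expected calls in the worst case.*

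These results have limits. A polynomial gain uses superpolynomially many clusters, although their labels are short. The partition and cell counts are defined from the true distribution, and we do not analyze the cost of learning them or the denoisers. With sufficiently accurate denoisers, the $\tilde O(\sqrt{d_\star})$ sampler of Chen et al. (2026b) uses fewer calls. We report no experiments.

## 5 RELATED WORK

The closest work falls into three groups. The first concerns critical windows, the noise levels at which the posterior covariance spikes. Xun & Price (2026) hide one such window to prove a query lower bound. Chen & Wang (2026) sample random codes by locating it. Chen et al. (2026b) and Wang & Zhang (2026) mix codebooks of many sizes in their lower bounds. Those mixtures motivated our partition.

The second group analyzes reverse kernels. Our comparison chain in Proposition 3, an exact flow followed by noise, comes from Jain & Zhang (2025) and Jiao et al. (2025). The latter also obtain sublinear step counts under a high-probability bound on the score Jacobian. Algorithm 2 is due to Chen et al. (2026a), as is the principle that a high-probability Frobenius bound determines its step size. These works assume such bounds, and Gao & Jiao (2026) show that they can fail. Proposition 2 produces them, on average over levels, by dividing the data. For entropy-based bounds and data-dependent schedules, see Aghapour & Bayraktar (2026) and Wainwright (2026).

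The third group lies outside diffusion sampling. Deriving overlap concentration from free-energy concentration and the symmetry between signal and posterior sample is a standard method in Bayesian inference (Barbier & Macris, 2019). Grouping outcomes by information content is the slicing technique of information-spectrum theory (Han, 2003). Eldan (2020) decomposes a measure into pieces of small covariance at low entropy cost. What we add is one partition that works across all noise levels, the self-bounding estimate behind the exponent $2/3$, and the consequences for sampling.

## 6 CONCLUSION

Dividing the data by information profile lets DC-DPM sample general distributions in sublinearly many steps while remaining robust to $L^2$ denoiser error. No single-denoiser sampler can do both. We leave open whether the exponents $5/6$ and $2/3$ are optimal, and whether label diffusion admits a similar gain.

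# A PROOFS

When a cluster is fixed, we drop $l$ and take all expectations within that cluster. Let $\mu$ be its data law and $\mathcal F_\gamma$ the filtration of $Y$. The posterior of $X$ given $\mathcal F_\gamma$ depends only on $Y_\gamma$. Write $m_\gamma$ and $\Sigma_\gamma$ for its mean and covariance, and put $v(\gamma)=\mathbb E\operatorname{tr}\Sigma_\gamma$. For random vectors and matrices, $\|\cdot\|_p$ is the $L^p$ norm of the Euclidean or Frobenius norm. Let $\phi$ be the standard Gaussian law.

We use five standard facts.

**(F1)** The mutual information between $X$ and $Y_\gamma$ has derivative $v(\gamma)/2$ (Guo et al., 2005).

**(F2)** We have $dm_\gamma=\Sigma_\gamma\,d\bar B_\gamma$ for a Brownian motion $\bar B$ (El Alaoui & Montanari, 2022). Hence $v'=-\mathbb E\|\Sigma_\gamma\|_F^2$. Itô's formula for $|m_\gamma-m_g|^q$ and Hölder's inequality also give

$$\|m_{g'}-m_g\|_q^2\le(q-1)\int_g^{g'}\|\Sigma_\gamma\|_q^2\,d\gamma.$$

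**(F3)** Under $\phi$, an integrable, locally Lipschitz $F$ satisfies $\|F-\mathbb EF\|_p\le C\sqrt p\,\|\nabla F\|_p$ for all $p\ge1$ (Pisier, 1986).

**(F4)** If $P=e^G\phi$ is a probability law, then $KL(P\|\phi)\le\frac12\mathbb E_P|\nabla G|^2$. If $G$ is $\kappa$-Lipschitz, then $\mathbb E_\phi e^{t(G-\mathbb E_\phi G)}\le e^{t^2\kappa^2/2}$ (Ledoux, 2001).

**(F5)** Let $U$ be a smooth bounded vector field with bounded derivative, and put $r=\langle Z,U(Z)\rangle-\operatorname{div}U(Z)$ for $Z\sim\phi$. Then $\mathbb Er^2=\mathbb E|U|^2+\mathbb E\operatorname{tr}((\nabla U)^2)$. Meyer's inequality gives $\|r\|_4\le C(\|U\|_4+\|\nabla U\|_4)$, with $C$ independent of dimension (Nualart, 2006, Sections 1.3 and 1.5).

## A.1 PROOF OF PROPOSITION 1

By data processing, $I_x$ is nondecreasing. By convexity of KL,

$$0\le I_x(\Gamma)\le\frac\Gamma2\int|x-x'|^2\,p_{data}(dx')\le2S.$$

Label $x$ by the vector $\big(\lfloor(I_x(\gamma_{j+1})-I_x(\gamma_j))/b\rfloor\big)_{0\le j<J}$, and discard labels of probability zero. Each coordinate takes at most $1+2S\le e^\Lambda$ values, so $\log L\le J\Lambda\le2b\Lambda^2$. This partition is admissible. Intersecting it with a given partition proves the second claim. $\square$

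## A.2 PROOF OF PROPOSITION 2

Fix a cluster. A *replica* at level $\gamma=\lambda^2$ is a fresh draw $X'$ from the posterior given $Y_\gamma$. Write

$$Y_\gamma/\lambda=\lambda X+Z=\lambda X'+Z',\qquad R_\gamma=|X-X'|^2.$$

Exchanging $(X,Z)$ with $(X',Z')$ preserves the joint law. In particular, both $Z$ and $Z'$ are standard Gaussian. Also $\mathbb ER_\gamma=2v(\gamma)$.

**Lemma 1** *For $\gamma\le e^2\Gamma$, the variables $\gamma R_\gamma$, $\gamma|X-m_\gamma|^2$ and $\gamma\|\Sigma_\gamma\|_F$ have $L^q$ norm at most $CD$. In particular, $\gamma v(\gamma)\lesssim D$.*

*Proof.* We have $\lambda(X'-X)=Z-Z'$, so $\|\gamma R_\gamma\|_q\lesssim d+q$.

Next, cover the support by $N(\varrho)$ balls of radius $\varrho$. Let $\mathcal V$ be the set of unit vectors pointing from one center to another. Projecting on the direction between the centers assigned to $X$ and $X'$ gives

$$\lambda|X-X'|\le4\lambda\varrho+\max_{u\in\mathcal V}|\langle Z,u\rangle|+\max_{u\in\mathcal V}|\langle Z',u\rangle|.$$

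This also holds when the two centers coincide, with an empty maximum read as zero. Since $|\mathcal V|\le N(\varrho)^2$, a union bound gives $\|\gamma R_\gamma\|_q\lesssim\Gamma\varrho^2+\log N(\varrho)+q$. Thus $\|\gamma R_\gamma\|_q\lesssim d_\star+q\lesssim D$.

The other claims follow from Jensen's inequality, because $|X-m_\gamma|^2\le\mathbb E[R_\gamma\mid X,Y_\gamma]$ and $\|\Sigma_\gamma\|_F\le\frac12\mathbb E[R_\gamma\mid Y_\gamma]$. $\square$

Define the following function, which also depends on $X$:

$$\iota(\lambda,z)=-\log\int\exp\Big(\lambda\langle x-X,z\rangle-\frac{\lambda^2}2|x-X|^2\Big)\mu(dx).$$

Let $\lambda_j=\sqrt{\gamma_j}$ and $\theta=\lambda_{j+1}/\lambda_j=e^{1/(2b)}$. The variable $\iota_j=\iota(\lambda_j,B_{\gamma_j}/\lambda_j)$ is the log density ratio of $\mathcal N(\gamma_jX,\gamma_jI)$ to $p^l_{\gamma_j}$, evaluated at $Y_{\gamma_j}$. Put $G_j=\iota_{j+1}-\iota_j$ and $v_j=v(\gamma_j)$. Since $v$ is nonincreasing, (F1) gives

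$$(\gamma_{j+1}-\gamma_j)v_{j+1}\le2\,\mathbb EG_j\le(\gamma_{j+1}-\gamma_j)v_j. \tag{4}$$

We will relate four nonnegative quantities, all finite because the support is bounded:

$$a_j=\gamma_j(v_j-v_{j+1}),\qquad f_j=\|G_j-\mathbb EG_j\|_q,$$

$$s_j=\gamma_j\|R_{\gamma_j}-2v_j\|_q,\qquad u_j=\gamma_j\big\||m_{\gamma_{j+1}}-m_{\gamma_j}|^2\big\|_q.$$

Summation by parts and Lemma 1 give

$$\sum_{j<J}a_j\le\gamma_0v_0+\sum_{j=1}^{J-1}(\gamma_j-\gamma_{j-1})v_j\lesssim D(1+J/b)\lesssim\Lambda D. \tag{5}$$

**Lemma 2** *For $1\le j<J$,*

$$s_j\lesssim a_{j-1}+a_j+D/b+b\,(f_{j-1}+f_j+q).$$

*Proof.* We first control increments of $\iota$ that use the same noise at both levels. Take jointly Gaussian $Z_0,Z_1,Z_2\sim\phi$, independent of $X$, with every cross-covariance equal to $\theta^{-1}I$. Then

$$\begin{aligned}\iota(\lambda_{i+1},Z_0)-\iota(\lambda_i,Z_0)={}&[\iota(\lambda_{i+1},Z_0)-\iota(\lambda_i,Z_1)]-[\iota(\lambda_{i+1},Z_2)-\iota(\lambda_i,Z_1)]\\&+[\iota(\lambda_{i+1},Z_2)-\iota(\lambda_i,Z_0)].\end{aligned}$$

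The vectors $B_{\gamma_i}/\lambda_i$ and $B_{\gamma_{i+1}}/\lambda_{i+1}$ also have cross-covariance $\theta^{-1}I$. Each bracket therefore has the law of $G_i$. So the left side has mean $\mathbb EG_i$ and centered $L^q$ norm at most $3f_i$.

Now let $\lambda=\lambda_j$ and $\tilde\lambda\in\{\lambda_{j-1},\lambda_{j+1}\}$. Take a replica at level $\gamma_j$, and set $V=X'-X$ and $A=\iota(\tilde\lambda,Z)-\iota(\lambda,Z)$. Define

$$\zeta=(\tilde\lambda-\lambda)\langle V,Z\rangle-\tfrac12(\tilde\lambda^2-\lambda^2)|V|^2+A.$$

Bayes' formula gives $\mathbb E[e^\zeta\mid X,Z]=1$. Hence $\mathbb P(\zeta>t)\le e^{-t}$ and $\|\zeta_+\|_q\le q$.

Let $A'$ and $\zeta'$ be the same variables after exchanging $(X,Z)$ with $(X',Z')$. Since $Z-Z'=\lambda V$, adding $\zeta$ and $\zeta'$ yields

$$\tilde\lambda(\tilde\lambda-\lambda)R_{\gamma_j}=A+A'-\zeta-\zeta'\ge2\,\mathbb EA-\Xi, \tag{6}$$

where $\Xi=|A-\mathbb EA|+|A'-\mathbb EA|+\zeta_++\zeta'_+$. By the first paragraph, $\|\Xi\|_q\le6(f_{j-1}+f_j)+2q$.

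Use (6) with each choice of $\tilde\lambda$, and call the two error variables $\Xi_+$ and $\Xi_-$. The coefficient on the left is positive for $\lambda_{j+1}$ and negative for $\lambda_{j-1}$. In both cases its absolute value is at least $\gamma_j/(2eb)$. With (4), we obtain

$$(1+\theta^{-1})\gamma_jv_{j+1}-2eb\,\Xi_+\ \le\ \gamma_jR_{\gamma_j}\ \le\ (1+\theta)\gamma_jv_{j-1}+2eb\,\Xi_-.$$

Subtract $2\gamma_jv_j$. Since $\theta-1\le1/b$, Lemma 1 bounds the remaining deterministic terms by $C(a_{j-1}+a_j+D/b)$. $\square$

**Lemma 3** *For $0\le j<J$, we have $u_j\le a_j+\frac32s_j+\frac12s_{j+1}$ and $K_j\le e\,u_j+\frac12s_{j+1}$.*

*Proof.* Given $\mathcal F_{\gamma_{j+1}}$, draw $X_1,X_1'$ from the posterior at level $\gamma_j$ and $X_2,X_2'$ from the posterior at level $\gamma_{j+1}$, all independently. Then

$$|m_{\gamma_{j+1}}-m_{\gamma_j}|^2=\mathbb E\Big[|X_1-X_2|^2-\tfrac12|X_1-X_1'|^2-\tfrac12|X_2-X_2'|^2\ \Big|\ \mathcal F_{\gamma_{j+1}}\Big].$$

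Given only $\mathcal F_{\gamma_j}$, the points $X_1$ and $X_2$ are independent draws from the posterior at level $\gamma_j$, by the tower property. The three squared distances thus have the laws of $R_{\gamma_j}$, $R_{\gamma_j}$ and $R_{\gamma_{j+1}}$. Centering each one and taking $L^q$ norms proves the first claim.

For a replica at level $\gamma$, put $U=X-m_\gamma$ and $U'=X'-m_\gamma$, so that $R_\gamma=|U|^2+|U'|^2-2\langle U,U'\rangle$. Given $Y_\gamma$, the inner product is orthogonal to every function of $U$ alone or of $U'$ alone. Therefore

$$\mathbb E[(R_\gamma-2v(\gamma))^2\mid Y_\gamma]\ge4\,\mathbb E[\langle U,U'\rangle^2\mid Y_\gamma]=4\|\Sigma_\gamma\|_F^2.$$

It follows that $\gamma_{j+1}\|\Sigma_{\gamma_{j+1}}\|_q\le s_{j+1}/2$.

For any $\gamma$ in window $j$, the law of total covariance gives

$$\Sigma_\gamma=\mathbb E[\Sigma_{\gamma_{j+1}}\mid\mathcal F_\gamma]+\mathrm{Cov}(m_{\gamma_{j+1}}\mid\mathcal F_\gamma).$$

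The Frobenius norm of the last matrix is at most its trace, which is at most $\mathbb E[|m_{\gamma_{j+1}}-m_{\gamma_j}|^2\mid\mathcal F_\gamma]$. Take $L^q$ norms and use $\gamma\le\gamma_{j+1}\le e\gamma_j$. $\square$

**Lemma 4** *Suppose that $b>1$, the partition is admissible, and the cluster is not light. For $0\le j<J$,*

$$f_j\lesssim\sqrt{q\,(u_j+D/b)}+b\Lambda^2.$$

*Proof.* Let $\Delta=\gamma_{j+1}-\gamma_j$. Write $B_{\gamma_j}=\lambda_jZ$ and $B_{\gamma_{j+1}}=\lambda_jZ+\sqrt\Delta\,\xi$, with independent $Z,\xi\sim\phi$. For fixed $X$,

$$\nabla_ZG_j=\lambda_j(m_{\gamma_j}-m_{\gamma_{j+1}}),\qquad\nabla_\xi G_j=\sqrt\Delta\,(X-m_{\gamma_{j+1}}).$$

Since $\Delta\le\gamma_{j+1}/b$, (F3) and Lemma 1 give

$$\|G_j-\mathbb E[G_j\mid X]\|_q\lesssim\sqrt{q\,(u_j+D/b)}.$$

It remains to control the conditional mean. Put $\psi_j=\log(p^l_{\gamma_j}/p_{\gamma_j})(Y_{\gamma_j})$. We have $\psi_j\le\log(1/\beta_l)$, because $\beta_lp^l_\gamma\le p_\gamma$. We also have $\mathbb Ee^{-\psi_j}=1$. Hence

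$$\|\psi_j\|_q\le\log(1/\beta_l)+q\le\log(SL/\delta)+q\lesssim b\Lambda^2.$$

By the definition of the profile,

$$\mathbb E[G_j\mid X]=I_X(\gamma_{j+1})-I_X(\gamma_j)-\mathbb E[\psi_{j+1}-\psi_j\mid X].$$

The profile increment varies by at most $b$ within the cluster. So $\|\mathbb E[G_j\mid X]-\mathbb EG_j\|_q\lesssim b\Lambda^2$. $\square$

*Proof of Proposition 2.* Lemma 1 gives $K_j\lesssim D$ for all $j\le J+1$. This settles the case $b=1$ and the terms $j=J,J+1$.

Let $b>1$, and put $\mathsf U=\sum_{j<J}u_j$ and $\mathsf S=\sum_{j\le J}s_j$. By Lemma 3 and (5),

$$\mathsf U\le C\Lambda D+2\mathsf S.$$

Lemma 1 gives $s_0,s_J\lesssim D$. Sum Lemma 2 over the other indices, and apply Lemma 4 and Cauchy-Schwarz:

$$\mathsf S\lesssim\Lambda D+Jb^2\Lambda^2+\sqrt{b^2qJ\,(\mathsf U+JD/b)}.$$

By (3), $b^3\Lambda^2\le D$. Thus $Jb^2\Lambda^2$, $b^2qJ$ and $JD/b$ are all at most $C\Lambda D$. We obtain

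$$\mathsf S\lesssim\Lambda D+\sqrt{\Lambda D\,(\mathsf S+\Lambda D)}.$$

Since $\mathsf S$ is finite, this forces $\mathsf S\lesssim\Lambda D$, and then $\mathsf U\lesssim\Lambda D$. Summing the second bound of Lemma 3 completes the proof. $\square$

## A.3 PROOF OF PROPOSITION 3

We begin with four observations that also serve for Proposition 4.

*Reduction to one cluster.* Let $\hat p^l$ be the output law given the label. The chain rule and data processing give

$$KL(p_\Gamma\|\hat p)\le\mathcal E_a+\sum_l\beta_l\,KL(p^l_\Gamma\|\hat p^l). \tag{7}$$

By convexity, we may bound each term for a fixed grid and then average over grids. The initialization costs at most $g_1M^2/2\le\delta$.

*Cell counts.* Given targets $\nu_0,\dots,\nu_{J+1}\ge0$, define

$$n_j=\max\Big\{1,\Big\lceil\sum_i2^{-|i-j|}\nu_i\Big\rceil\Big\},\qquad0\le j\le J+1. \tag{8}$$

Then $n_j\ge\nu_j$, neighboring counts differ by a factor of at most 2, and $\sum_{j<J}n_j\le J+3\sum_i\nu_i$.

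*Denoiser error.* Put $\mathrm{err}(\gamma)=\mathbb E_{p_\gamma^l}|\hat m_\gamma-m_\gamma|^2$ and $\mathcal E_l^2=\int_{\gamma_0}^\Gamma\mathrm{err}(\gamma)\,d\gamma$. Cells have log-length at most 1. Adjacent lengths differ by a factor of at most 4, even after the bisections of Section 3.3. So if $g_k$ lies in a cell of log-length $w$, then $g_{k+1}-g_{k-1}\lesssim wg_k$, where $g_0:=g_1$. The density of $g_k$ on that cell is $1/(w\gamma)$. Therefore

$$\mathbb E\sum_{k=1}^n(g_{k+1}-g_{k-1})\,\mathrm{err}(g_k)\lesssim\mathcal E_l^2. \tag{9}$$

*Light clusters.* The true reverse kernel is the posterior mixture of the laws $\mathcal N(y+\Delta X,\Delta I)$. By convexity, its mean KL divergence from (1), for a step starting at level $g$, is at most

$$\tfrac\Delta2\big(M^2+\mathrm{err}(g)\big). \tag{10}$$

For a light cluster we take all $n_j=1$. Then (9) and (10) give $KL(p_\Gamma^l\|\hat p^l)\lesssim S+\mathcal E_l^2$. Light clusters therefore contribute at most $C(\delta+\mathcal E_y^2)$ to (7).

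Now fix a cluster that is not light. Write $\tau=\log\gamma$ and

$$\mathcal A(\tau)=\gamma v(\gamma)+\gamma^2\,\mathbb E\|\Sigma_\gamma\|_F^2.$$

Let $\mathcal A_j$ be the integral of $\mathcal A$ in $\tau$ over window $j$. By (F2), integration by parts and Lemma 1,

$$\sum_{j\le J+1}\mathcal A_j=\int_{\gamma_0}^{\gamma_{J+2}}(v-\gamma v')\,d\gamma\le\gamma_0v_0+2\int_{\gamma_0}^{\gamma_{J+2}}v\,d\gamma\lesssim\Lambda D. \tag{11}$$

Put $F(\lambda,w)=\mathbb E[X\mid\lambda X+Z=w]$. This field is smooth and bounded, and it is $\lambda M^2$-Lipschitz in $w$. Differentiating expectations of test functions shows that the laws of $\lambda X+Z$ solve the continuity equation with velocity $F$. The flow $dw_\lambda/d\lambda=F(\lambda,w_\lambda)$ therefore transports these laws. Let $\dot F$ denote the derivative of $F$ along the flow.

**Lemma 5** *If $\gamma=\lambda^2$ lies in window $j\le J+1$ and $w_\lambda$ has the law of $\lambda X+Z$, then*

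$$\lambda^4\,\mathbb E|\dot F|^2\le eK_j\,\mathcal A(\tau)+CD^3e^{-q/4}.$$

*Proof.* Along the flow, the log weight $-|w_\lambda-\lambda x|^2/2$ has derivative $\langle w_\lambda-\lambda x,\ x-F\rangle$. Put

$$U=\lambda\big(X-F(\lambda,\lambda X+Z)\big),\qquad r=\langle Z,U\rangle+\gamma\operatorname{tr}\Sigma_\gamma.$$

Since $\mathbb E[U\mid Y_\gamma]=0$, differentiating the posterior mean gives $\lambda^2\dot F=\mathbb E[Ur\mid Y_\gamma]$. By Cauchy-Schwarz in each direction,

$$\lambda^4\,\mathbb E|\dot F|^2\le\mathbb E\big[\gamma\|\Sigma_\gamma\|_F\;r^2\big].$$

For fixed $X$ we have $\nabla_ZU=-\gamma\Sigma_\gamma$, so $r$ has the form in (F5). This gives $\mathbb Er^2=\mathcal A(\tau)$ and, with Lemma 1, $\|r\|_4\lesssim D$.

The event $\gamma\|\Sigma_\gamma\|_F\le eK_j$ contributes at most $eK_j\mathcal A(\tau)$. Its complement has probability at most $e^{-q}$. By Hölder's inequality, the complement contributes at most $\|\gamma\Sigma_\gamma\|_4\|r\|_4^2e^{-q/4}\lesssim D^3e^{-q/4}$. $\square$

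*Proof of Proposition 3.* By Proposition 2 and (11), $\sum_{j\le J+1}(K_j+\mathcal A_j)\le\mathsf W:=C\Lambda D$. Use (8) with

$$\nu_j=\frac{T(K_j+\mathcal A_j)}{6\mathsf W}.$$

The number of steps is at most $J+T/2\le T$.

For a step from $g$ to $g'=g+\Delta$, define a comparison kernel as follows. Start the flow from $y/\sqrt g$ at $\lambda_-=\sqrt g$, run it to $\lambda_+=g'/\sqrt g$, and return $\sqrt g\,w_{\lambda_+}+\sqrt\Delta\,\xi$. If $y\sim p^l_g$, the result has the law of $g'X+\sqrt gZ+\sqrt\Delta\,\xi$, which is $p^l_{g'}$. The comparison chain thus has exact marginals.

Given $y$, this kernel is Gaussian with covariance $\Delta I$ and mean

$$y+\Delta\,m_g(y)+\sqrt g\int_{\lambda_-}^{\lambda_+}(\lambda_+-\lambda)\dot F\,d\lambda.$$

Put $h=\log(g'/g)\le2$. By Cauchy-Schwarz, its mean KL divergence from (1) is at most

$$\Delta\,\mathrm{err}(g)+\frac{\Delta^2}{3\sqrt g}\int_{\lambda_-}^{\lambda_+}\mathbb E|\dot F|^2d\lambda\ \le\ \Delta\,\mathrm{err}(g)+Ch^2\int_{\log g}^{\log g+2h}\lambda^4\,\mathbb E|\dot F|^2\,d\tau. \tag{12}$$

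A step starting in window $i$ has $h\le\min\{3/(bn_i),\,2/b\}$. All the integration intervals in (12) therefore end by $\log\gamma_{J+2}$. An interior point $\tau$ of window $j$ can lie in such an interval only if $j-4\le i\le j$. For each such $i$, it lies in at most eight of them, and $n_i\ge n_j/16$. So the total weight $\sum h^2$ placed on $\tau$ is at most $C/(bn_j)^2$.

Apply the chain rule to the comparison chain, and use (9) and Lemma 5:

$$KL(p^l_\Gamma\|\hat p^l)\lesssim\delta+\mathcal E_l^2+\sum_{j\le J+1}\frac{K_j\mathcal A_j}{b^2n_j^2}+\Lambda D^3e^{-q/4}.$$

Since $n_j\ge\nu_j$, the sum is at most $9(J+2)\mathsf W^2/(bT)^2\lesssim\Lambda^3D^2/(bT^2)$. Since $D\le2e^\Lambda$ and $q=20\Lambda$, the last term is at most $Ce^{-\Lambda}\le C\delta$. Substituting in (7) completes the proof. $\square$

## A.4 PROOF OF PROPOSITION 4

In Algorithm 2, let $w(z)=\mathbb E[W_1\mid z]\in[-1,1]$. By the Poisson generating function, a trial accepts with probability $e^{w(z)-1}\ge e^{-2}$ given $z$. The accepted $z$ therefore has law $Q\propto e^w\phi$, and $e^{-2}\phi\le Q\le e^2\phi$. One step uses at most $1+2e^2$ calls in expectation, whatever the network is.

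**Lemma 6** *Let $P=e^G\phi$ be a probability law, where $G$ is smooth and $\kappa$-Lipschitz with $\kappa\ge1$. Put $\rho=(\mathbb E_P|\nabla G|^q)^{1/q}$. For any measurable $h$ in Algorithm 2, we have $KL(P\|Q)\le2+\rho^2/2$. If also $\rho\le c_0/\sqrt q$, for a small universal $c_0\le 1$, then*

$$KL(P\|Q)\lesssim\mathbb E_P|h-\nabla G|^2+\kappa^2e^{-q/2}.$$

*Proof.* The first claim follows from $Q\ge e^{-2}\phi$ and (F4). For the second, let $\Omega=\{|G|\le1\}$.

*Step 1: $\Omega^c$ is negligible under both $\phi$ and $P$.* Let $f=\mathrm{clip}(G)$. By (F4) and Pinsker's inequality, $\mathbb E_\phi|e^G-1|\le\rho$. Since $|f|\le2|e^G-1|$, we get $|\mathbb E_\phi f|\le2\rho$.

The gradient of $f$ vanishes outside $\Omega$, and $\phi\le eP$ on $\Omega$. Hence $\mathbb E_\phi|\nabla f|^q\le e\rho^q$. By (F3), $\|f\|_{L^q(\phi)}\le C\sqrt q\rho\le1/e$ when $c_0$ is small. Thus $\phi(\Omega^c)\le e^{-q}$.

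Next put $t=P(G>1)$ and $\Psi=(e^G-e)_+$. The function $\Psi$ vanishes with $\phi$-probability at least $1/2$. By (F3) with $p=1$ and Hölder's inequality,

$$\mathbb E_\phi\Psi\le2\,\mathbb E_\phi|\Psi-\mathbb E_\phi\Psi|\le C\,\mathbb E_P[|\nabla G|\mathbf 1_{G>1}]\le C\rho\,t^{1-1/q}.$$

Therefore $t\le e^{1-q}+C\rho\,t^{1-1/q}$, which gives $t\le\max\{2e^{1-q},(2C\rho)^q\}\lesssim e^{-q}$. Also $P(G<-1)\le\phi(\Omega^c)$. So $P(\Omega^c)+Q(\Omega^c)\lesssim e^{-q}$.

*Step 2: $w$ approximates $G$ up to a constant.* Put $z_\omega=z\sin\omega+\xi\cos\omega$ and $\dot z_\omega=z\cos\omega-\xi\sin\omega$. When $z\sim\phi$, these are independent standard Gaussians. Let $W^*=\frac\pi2\langle\nabla G(z_\omega),\dot z_\omega\rangle$. Integrating over $\omega$ gives $\mathbb E[W^*\mid z]=G(z)-\mathbb E_\phi G$.

Conditioning on $z_\omega$ and using Step 1, we obtain

$$\mathbb E(W_1-\mathrm{clip}\,W^*)^2\lesssim\mathbb E_\phi\min\{1,|h-\nabla G|^2\}\le e\,\mathbb E_P|h-\nabla G|^2+e^{-q}.$$

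Similarly,

$$\mathbb P(|W^*|>1)\le\phi(\Omega^c)+\mathbb E[|W^*|^q\mathbf 1_\Omega(z_\omega)]\le e^{-q}+e(C\sqrt q\rho)^q\lesssim e^{-q}.$$

As $\|W^*\|_4\lesssim\kappa$, this gives $\mathbb E(W^*-\mathrm{clip}\,W^*)^2\lesssim\kappa^2e^{-q/2}$. By Jensen's inequality, the function $\chi=G-\mathbb E_\phi G-w$ satisfies

$$\mathbb E_\phi\chi^2\lesssim\mathbb E_P|h-\nabla G|^2+\kappa^2e^{-q/2}. \tag{13}$$

*Step 3: conclusion.* We have

$$KL(P\|Q)\le KL(P\|Q)+KL(Q\|P)=\int\chi\,(dP-dQ).$$

On $\Omega$, both densities are at most $e^2\phi$. By Cauchy-Schwarz, this part of the integral is at most $C(\mathbb E_\phi\chi^2)^{1/2}\,\mathsf H(P,Q)$. Recall that $\mathsf H^2(P,Q)\le KL(P\|Q)$.

For the remaining part, note that $\mathbb E_\phi G\le0$ by Jensen's inequality. Then (F4) gives $\mathbb E_Pe^{|G-\mathbb E_\phi G|}\le e^{2\kappa^2}+1$, so $\|\chi\|_{L^2(P)}\lesssim\kappa^2$. By (F3), $\|\chi\|_{L^2(Q)}\lesssim\kappa$. Step 1 now bounds the integral over $\Omega^c$ by $C\kappa^2e^{-q/2}$. Altogether,

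$$KL(P\|Q)\lesssim\big(\mathbb E_\phi\chi^2\cdot KL(P\|Q)\big)^{1/2}+\kappa^2e^{-q/2}.$$

The divergence is finite by the first claim. Solving this inequality and using (13) proves the lemma. $\square$

*Proof of Proposition 4.* Light clusters are treated as in A.3. For any other cluster, use (8) with $\nu_j=C_1qK_j/b$, where $C_1$ is a large universal constant. By Proposition 2 and $b^2\le D$, the number of steps satisfies

$$n\lesssim J+\Lambda+q\Lambda D/b\lesssim\Lambda^2D/b.$$

This proves the bound on the expected number of calls.

Consider a corrected step from a level $g$ in window $j$ to $g'=g+\Delta$, and condition on $Y_g=y$. In the coordinate $z$ of Algorithm 2, the true kernel is $P=e^G\phi$, where

$$G(z)=\log\mathbb E\Big[\exp\Big(\sqrt\Delta\langle X-\hat m_g(y),z\rangle-\tfrac\Delta2|X-\hat m_g(y)|^2\Big)\ \Big|\ Y_g=y\Big].$$

Its gradient is $\nabla G(z)=\sqrt\Delta\,(m_{g'}(y(z))-\hat m_g(y))$. Hence $\rho\le\rho_1(y)+\rho_2(y)$, where

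$$\rho_1(y)=\sqrt\Delta\;\mathbb E\big[|m_{g'}-m_g|^q\mid Y_g=y\big]^{1/q},\qquad\rho_2(y)=\sqrt\Delta\,|\hat m_g(y)-m_g(y)|.$$

The step meets at most windows $j$ and $j+1$, and $\Delta/g\lesssim1/(bn_j)\le2/(bn_{j+1})$. By (F2),

$$\|\rho_1(Y_g)\|_q\le\sqrt q\,\frac\Delta g\max\{K_j,K_{j+1}\}\le\frac C{C_1\sqrt q}.$$

Put $\rho_0=c_0/(2\sqrt q)$. For $C_1$ large enough, Markov's inequality gives $\mathbb P(\rho_1(Y_g)>\rho_0)\le e^{-q}$. We also have $\rho_1\le2\sqrt S$ everywhere. There are three cases.

1. If $\rho_1,\rho_2\le\rho_0$, the second part of Lemma 6 applies with $\kappa=2\sqrt S+1$. It gives $KL(P\|Q)\lesssim\Delta\,\mathbb E[|\hat m_{g'}-m_{g'}|^2\mid Y_g=y]+Se^{-q/2}$.
2. If $\rho_2>\rho_0$ and $\rho_2\ge\rho_1$, the first part gives $KL(P\|Q)\le2+2\rho_2^2\lesssim q\rho_2^2$.
3. If $\rho_1>\rho_0$ and $\rho_1>\rho_2$, the first part gives $KL(P\|Q)\lesssim S$. This case has probability at most $e^{-q}$.

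Averaging over $y\sim p_g^l$, the step costs at most

$$C\big(q\Delta\,\mathrm{err}(g)+\Delta\,\mathrm{err}(g')+Se^{-q/2}\big).$$

After the bisections, the final Gaussian step has $\Delta\le\Gamma e^{-\Lambda}$. By (10), it costs at most $\delta+\Delta\,\mathrm{err}(g_n)$.

Apply the chain rule to the true Markov chain $(Y_{g_k})_k$, and average over the grid using (9). Since $nSe^{-q/2}\lesssim e^{3\Lambda-10\Lambda}\le\delta$, we obtain

$$KL(p^l_\Gamma\|\hat p^l)\lesssim\delta+\Lambda\,\mathcal E_l^2.$$

Substituting in (7) gives the error bound. The last claim follows by setting $b=(D/\Lambda^2)^{1/3}$. $\square$

## A.5 PROOF OF COROLLARY 1

(a) Let $M=\sqrt d/\epsilon$. The points with $|x|>M$ have mass at most $\epsilon^2$. Put them in one extra cluster that is never sampled. Conditioning on the remaining points changes $p_\Gamma$ by at most $\epsilon^2$ in total variation, and hence by at most $\sqrt2\,\epsilon$ in $\mathsf H$.

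Apply Proposition 1 to the conditioned law, with $d_\star=d$, $\delta=\epsilon^2$ and the largest resolution. Then $\Lambda=\Theta(\log d)$ and $\mathcal E_a=0$. Moreover,

$$\mathcal E_y^2\le\frac Jb\cdot\frac{\epsilon^2}{1-\epsilon^2}\lesssim\Lambda\epsilon^2.$$

Proposition 4 gives KL error $O(\Lambda^2\epsilon^2)$ with the stated number of calls. Proposition 3 gives the same bound with $T=\tilde O(d^{5/6}/\epsilon)$. The claim follows from $\mathsf H^2\le KL$ and the triangle inequality.

(b) Apply the lower bound of Section 2.2 with $\eta=(C_0\log d)^{-2}$. Its hypothesis $\epsilon\le\sqrt\eta/10$ holds for large $d$, because $\epsilon\le(\log d)^{-2}$. $\square$
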